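# Complete-Linkage Clustering in Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete-linkage method builds a hierarchy by always merging the two clusters whose union has the smallest radius or diameter. Großwendt and Röglin showed that every level of this hierarchy is an $O(1)$-approximation in normed spaces of constant dimension. In general metric spaces the factor can be $\Omega(k)$.

We study shortest-path metrics of graphs that exclude a minor, where no bound on the dimension is available. On every unweighted $K_h$-minor-free graph, the variants for the $k$-center and the discrete $k$-center problem compute $O(h\log h)$-approximations for all $k$. In particular, the factor is constant on planar graphs. For arbitrary edge lengths and input points, the same bound holds relative to the $k$-center radius of the whole network, and in this form it is tight up to the factor $\log h$. The diameter variant behaves differently. It is an $O(1)$-approximation on all tree metrics, but it loses a factor of $\Omega(k)$ on planar networks of treewidth two.

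## 1 Introduction

A hierarchical clustering describes a data set at all levels of granularity at once. Usually it is computed bottom-up by a greedy rule, and one would like each level to be nearly as good as the best clustering with the same number of clusters.

For complete linkage, guarantees that are independent of the number of clusters rest on a volume argument. If many clusters crowd into a small region of $\mathbb R^d$, then two of them are almost identical and can be merged cheaply. Großwendt and Röglin [12] close their analysis by asking about metrics that are not induced by norms. Without any assumption the answer is negative [3]. This leaves open whether low dimension is the only reason for the method to succeed.

Distances in planar graphs, the standard model for road networks, are the natural test case. The volume argument fails for them, since a small ball in a star already contains arbitrarily many well-separated points. We show that an excluded minor can nevertheless take over the role of the dimension, provided that merges are chosen by radius.

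### 1.1 Problem Definitions and Algorithms

Let $G=(V,E)$ be a finite connected simple graph with positive edge lengths. The *network* $X$ of $G$ is obtained by viewing each edge as a segment of the given length, and $\mathrm{dist}$ is its shortest-path metric. We call $X$ $K_h$-minor-free if $G$ is, where always $h\ge3$. Subdividing edges changes neither this property nor $X$, so any finite set of points may be assumed to consist of vertices.

The input is a finite set $P\subseteq X$. For $A\subseteq P$ we consider three costs:

- the **diameter** $\mathrm{diam}(A)=\max_{p,q\in A}\mathrm{dist}(p,q)$,
- the **radius** $\mathrm{rad}(A)=\min_{c\in X}\max_{p\in A}\mathrm{dist}(c,p)$,
- the **discrete radius** $\mathrm{drad}(A)=\min_{c\in A}\max_{p\in A}\mathrm{dist}(c,p)$.

The cost of a partition of $P$ is the largest cost of one of its clusters. Minimizing it over partitions into $k$ clusters gives the *diameter $k$-clustering problem*, the *$k$-center problem*, and the *discrete $k$-center problem*. Their optimal values differ by a factor of at most 2.

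The algorithms $\mathbf{CL}^{\mathrm{diam}}$, $\mathbf{CL}^{\mathrm{rad}}$, and $\mathbf{CL}^{\mathrm{drad}}$ begin with singletons and repeatedly merge two clusters whose union has minimum cost. We write $\mathcal C_m$ for the clustering with $m$ clusters. All our upper and lower bounds hold however ties are broken.

Let $R_k$ be the smallest radius for which $k$ closed balls cover all of $X$. If every point of $X$ is within distance $\lambda$ of $P$, and $\mathrm{opt}_k$ is the optimal $k$-center radius of $P$, then

$$\mathrm{opt}_k\le R_k\le \mathrm{opt}_k+\lambda. \tag{1}$$

For $P=V$ we can take $\lambda$ to be half the length of a longest edge.

### 1.2 Related Work

Dasgupta and Long [10] constructed hierarchies that are 8-approximate on every level in any metric space, and they proved a lower bound of $\Omega(\log k)$ for complete linkage. Ackermann et al. [2] proved an upper bound of $O(\log k)$ for all three variants in normed spaces of constant dimension $d$. Großwendt and Röglin [12] reduced it to a constant, which is $O(d)$ for $\mathbf{CL}^{\mathrm{drad}}$. That variant is also known as minimax linkage [5].

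For general metrics, Arutyunova et al. [3] proved a factor of $\Theta(k)$ for the radius and a lower bound of $\Omega(k)$ for the diameter. Dasgupta and Laber [9] gave an upper bound of $O(k^{1.30})$ for the diameter. We know of no better previous guarantee for planar graphs.

We use several ideas from the theory of sparse graphs. Our main external tool is the buffered cop decomposition of Chang et al. [7], which Bourneuf and Pilipczuk [6] used to bound metric coloring numbers. Counting distance profiles by means of small guarding sets follows Joret and Rambaud [13], see also [4]. The VC-dimension argument goes back to Chepoi et al. [8]. Small sets that hit all long shortest paths are the assumption behind highway dimension [1]. We prove that approximate hitting sets of this kind exist in all minor-free networks. Configurations of almost diametral pairs in planar metrics, which drive our last lower bound, were studied by Kluk et al. [14] in connection with coresets.

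### 1.3 Our Results

Our main result (Theorem 9) is that on every $K_h$-minor-free network, for every $P$ and every $k$, both $\mathbf{CL}^{\mathrm{rad}}$ and $\mathbf{CL}^{\mathrm{drad}}$ satisfy

$$\mathrm{cost}(\mathcal C_k)\le O(h\log h)\cdot R_k .$$

By (1), this is an $O(h\log h)$-approximation whenever the input fills the network at the scale of the optimum. This is always the case for the vertex set of an unweighted graph. The factor cannot be improved beyond $\Omega(h)$ (Theorem 11). Hence a minor-closed class admits a bound of $O(R_k)$ if and only if it is not the class of all graphs.

For $\mathbf{CL}^{\mathrm{diam}}$ the boundary lies between treewidth one and two. We prove a constant factor for arbitrary inputs in trees (Theorem 13). We also construct planar networks of treewidth two with $R_k\le15$ on which $\mathcal C_k$ has diameter at least $k/8$ (Theorem 16). On these networks, merging by radius is better than merging by diameter by a factor of $\Omega(k)$, even when the result is judged by its diameter.

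The key observation is that two centers need not be close in order to be interchangeable. They only have to look alike from far away. We capture this by the *far-field distance* and prove in Section 2 that, for this distance, $K_h$-minor-free networks have polynomial covering numbers with exponent $O(h)$. Section 3 treats the two radius variants and Section 4 the diameter variant.

## 2 Far-Field Distances

**Definition 1.** For $L>0$, the *far-field distance* of $u,v\in X$ is

$$\mathrm{dist}_L(u,v)=\max_{p\in X}\big|\max\{\mathrm{dist}(u,p),L\}-\max\{\mathrm{dist}(v,p),L\}\big|.$$

If $x\ge L$, then the ball of radius $x$ around $v$ lies in the ball of radius $x+\mathrm{dist}_L(u,v)$ around $u$.

Throughout this section $X$ is $K_h$-minor-free. By the theorem of Kostochka and Thomason [15, 16], there is a positive integer $a=O(h\sqrt{\log h})$ such that every simple $K_h$-minor-free graph on $n$ vertices has at most $an$ edges.

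### 2.1 Hitting Long Shortest Paths

**Lemma 2.** *Suppose that $k$ balls of radius 1 cover $X$, and let $0<\varepsilon\le1$. There is a set $Z\subseteq X$ with $|Z|\le42a^2k/\varepsilon^2$ such that every shortest path of length $6a$ passes within distance $2\varepsilon$ of $Z$.*

*Proof.* Assign every point of $X$ to the nearest of the $k$ centers, breaking ties by index. The resulting cells have diameter at most 2, and a shortest path from a center to a point of its cell stays in that cell.

Let $\mathcal Q$ be a finite family of shortest paths of length $6a$ with pairwise distances greater than $\varepsilon$. We claim that

$$|\mathcal Q|\le k(4a/\varepsilon+2).$$

At most $k$ of the paths contain a center, and we discard them. On each remaining path $Q$ choose $2a$ points with pairwise distances at least 3. They lie in different cells. For each of them, follow a shortest path from its center to the point and stop on first reaching $Q$. We call these $2a$ paths the *legs* of $Q$.

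A leg has length at most 1, so it meets at most $1/\varepsilon$ paths of the family other than $Q$. Say that two paths conflict if one meets a leg of the other. The conflict graph has average degree at most $4a/\varepsilon$. By Turán's theorem, some conflict-free subfamily $\mathcal Q'$ contains at least a $1/(4a/\varepsilon+1)$ fraction of the remaining paths.

Make all centers and all endpoints of paths and legs into vertices. We form one branch set from each path of $\mathcal Q'$. We form another from each center together with the legs that lead from it to paths of $\mathcal Q'$, without their last vertices. These sets are connected. They are disjoint because legs stay in their cells and $\mathcal Q'$ has no conflicts. The resulting minor has at most $|\mathcal Q'|+k$ vertices and at least $2a|\mathcal Q'|$ edges. Thus $2a|\mathcal Q'|\le a(|\mathcal Q'|+k)$, which gives $|\mathcal Q'|\le k$ and proves the claim.

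Now choose $\mathcal Q$ of maximum size. Every shortest path of length $6a$ comes within distance $\varepsilon$ of one of its members. Let $Z$ consist of at most $6a/\varepsilon+1$ points on each member, placed at intervals of length $\varepsilon$. ∎

### 2.2 Counting Distance Profiles

By Lemma 2, the long distances from a point are essentially determined by its distances to $Z$. We now count these profiles. It is crucial that the bound is linear in $|Z|$. The first step is a version of the argument in [8] for balls of different radii.

**Lemma 3.** *Given $N$ open balls in $X$, there are at most $(N+1)^{h-1}$ possibilities for the set of balls that contain a point of $X$.*

*Proof.* By the Sauer–Shelah lemma it suffices to show that no $h$ of the balls are shattered. Suppose that the balls with centers $s_j$ and radii $r_j$, $1\le j\le h$, are shattered. Make the centers and the witnessing points into vertices.

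Put $f_j=\mathrm{dist}(\cdot,s_j)-r_j$, and assign every vertex to the index $j$ that minimizes $f_j$, with ties going to the smaller index. Along a shortest path towards $s_j$, the function $f_j$ decreases at least as fast as any other $f_i$. Hence cell $j$ contains, with each of its vertices, a shortest path to $s_j$. It is non-empty because some vertex lies in ball $j$ only.

For $i\ne j$ take a vertex that lies in exactly the balls $i$ and $j$. It belongs to one of these two cells, say to cell $i$. On a shortest path from it to $s_j$, the function $f_j$ stays below every $f_l$ with $l\ne i,j$. So cells $i$ and $j$ are adjacent, and the cells form a $K_h$-minor, a contradiction. ∎

We apply Lemma 3 to small sets of portals, which come from the following decomposition.

**Theorem 4 (buffered cop decomposition [7]).** *Let $G$ be $K_h$-minor-free and $\varepsilon>0$. Then $V$ can be partitioned into sets, called supernodes, that are the nodes of a rooted tree with the following properties. Here $\mathrm{dom}(Y)$ is the subgraph induced by $Y$ and its descendants, and $N(Y)$ is the set of proper ancestors of $Y$ that are adjacent to $Y$ in $G$.*

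*i) Every vertex of $Y$ is within distance $\varepsilon$, inside $G[Y]$, of a skeleton in $G[Y]$. The skeleton is a union of at most $h$ shortest paths of $\mathrm{dom}(Y)$.*

*ii) We have $|N(Y)|\le h-1$, and every edge that leaves $\mathrm{dom}(Y)$ ends in a member of $N(Y)$.*

*iii) If a proper ancestor $Y'$ of $Y$ is not in $N(Y)$, then every vertex of $\mathrm{dom}(Y)$ has distance at least $\varepsilon/h$ from $Y'$ in $\mathrm{dom}(Y')$.*

Property ii) expresses that the bags $\{Y\}\cup N(Y)$ form a tree decomposition. It implies that every path has a *top*, that is, a supernode $Y$ which it meets and whose domain contains it.

Fix $L\ge1\ge\varepsilon$. We say that a vertex *reaches* $Y$ if a path of length at most $L$ in $\mathrm{dom}(Y)$ joins it to $Y$. Bounds like the next one appear in [6, 7], and the recursion in its proof is from [11].

**Lemma 5.** *Every vertex reaches at most $(2hL/\varepsilon+3)^h$ supernodes.*

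*Proof.* Suppose that $z$ reaches $Y$, and fix a corresponding path. Let $Y_0\ni z,Y_1,\dots,Y_s=Y$ be the distinct tops of its initial segments, and let $x_i$ be its first vertex in $Y_i$. Property ii) gives $Y_{i+1}\in N(Y_i)$. If $i<j$ and the part from $x_i$ to $x_j$ is shorter than $\varepsilon/h$, then iii) gives $Y_j\in N(Y_i)$.

Cut the path into half-open pieces of length $\varepsilon/h$, and keep only the first and the last $x_i$ in each piece. This shows that $Y$ is obtained from $Y_0$ in at most $q=2(\lfloor hL/\varepsilon\rfloor+1)$ steps, each going from a supernode $Y'$ to a member of $N(Y')$.

The ancestors of $Y_0$ form a chain. By ii), if $Y''\in N(Y')$, then $Y''$ also belongs to the set $N(\cdot)$ of every element strictly between $Y'$ and $Y''$. We claim that in any chain with this property and with $|N(\cdot)|\le w$, at most $\binom{q+w}{w}$ elements can be obtained from $Y_0$ in at most $q$ steps.

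This is clear if $q=0$ or $N(Y_0)=\emptyset$. Otherwise let $Y^*$ be the highest member of $N(Y_0)$. On the part of the chain from $Y_0$ to just below $Y^*$, every set $N(\cdot)$ contains $Y^*$, so induction applies there with $w-1$. Every other element that can be obtained from $Y_0$ can be obtained from $Y^*$ in at most $q-1$ steps, since a step that jumps over $Y^*$ is not the first step and could also start at $Y^*$. Pascal's identity proves the claim. Finally, $\binom{q+w}{w}\le(q+1)^w$. ∎

**Lemma 6.** *Let $U,Z\subseteq X$ be finite and $L\ge1\ge\varepsilon>0$. Then $U$ can be partitioned into $(|Z|+1)(hL/\varepsilon)^{O(h)}$ classes such that, for $u,v$ in the same class and $z\in Z$,*

$$\mathrm{dist}(u,z)\le L\quad\Longrightarrow\quad \mathrm{dist}(v,z)\le\mathrm{dist}(u,z)+5\varepsilon .$$

*Proof.* Assume $U,Z\subseteq V$ and apply Theorem 4. The points at distance greater than $L$ from $Z$ form one class. For any other $u\in U$, consider all paths of length at most $L$ from $u$ to $Z$. Their tops lie on the chain from the supernode of $u$ to the root. Choose a path whose top $Y$ is lowest, let $z_0\in Z$ be its end, and give $u$ the *label* $(z_0,Y)$. Since $z_0$ reaches $Y$, Lemma 5 shows that there are at most $|Z|(2hL/\varepsilon+3)^h$ labels.

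For each label we define a set $S$ of portals. Take $Y'\in\{Y\}\cup N(Y)$ and one of the shortest paths that make up its skeleton. Consider the vertices of this path within distance $3L$ of $z_0$ in $\mathrm{dom}(Y')$. They lie on a subpath of length at most $6L$. So we can select at most $7L/\varepsilon$ of them such that each is within distance $\varepsilon$ of a selected one. Let $S$ contain all selected vertices. Then $|S|\le7h^2L/\varepsilon$.

Let $u$ have this label, and take any path of length at most $L$ from $u$ to $Z$. By the choice of $Y$, the path meets $Y$ or leaves $\mathrm{dom}(Y)$. In both cases there is a $Y'\in\{Y\}\cup N(Y)$ such that an initial segment lies in $\mathrm{dom}(Y')$ and ends at a vertex $x\in Y'$. Going through $u$, we see that $x$ is within distance $2L$ of $z_0$ in $\mathrm{dom}(Y')$. By i), $x$ is therefore within distance $2\varepsilon$ of $S$.

Split the points with this label according to their membership in the open balls of radius $i\varepsilon$ around the portals, for integers $1\le i\le L/\varepsilon+3$. By Lemma 3 this gives $(hL/\varepsilon)^{O(h)}$ classes per label.

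Let $u,v$ be in the same class and $\mathrm{dist}(u,z)\le L$. A shortest path from $u$ to $z$ passes within distance $2\varepsilon$ of a portal $s$. Then $\mathrm{dist}(u,s)\le L+2\varepsilon$, and hence $\mathrm{dist}(v,s)\le\mathrm{dist}(u,s)+\varepsilon$. It follows that

$$\mathrm{dist}(v,z)\le\mathrm{dist}(u,s)+\varepsilon+\mathrm{dist}(s,z)\le\mathrm{dist}(u,z)+5\varepsilon. \qquad ∎$$

### 2.3 A Volume Bound for Minor-Free Networks

**Theorem 7.** *There is an absolute constant $c\ge1$ such that the following holds for $L=6a+2$. If $k$ balls of radius 1 cover $X$ and $0<\delta\le1$, then every finite $U\subseteq X$ can be partitioned into at most $k(h/\delta)^{ch}$ classes such that $\mathrm{dist}_L(u,v)\le\delta$ within each class.*

*Proof.* Put $\varepsilon=\delta/9$. Let $Z$ consist of the set from Lemma 2 and the $k$ centers, and apply Lemma 6. Since $a$ and $L$ are polynomial in $h$, the number of classes is as claimed.

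Let $u,v$ be in the same class and $p\in X$. By symmetry it suffices to show that $\mathrm{dist}(v,p)\le\max\{\mathrm{dist}(u,p),L\}+\delta$.

Some center is within distance 1 of $u$, and hence within distance $1+5\varepsilon$ of $v$. Thus $\mathrm{dist}(u,v)\le2+\delta$, which settles the case $\mathrm{dist}(u,p)<6a$.

Otherwise, the initial segment of length $6a$ of a shortest path from $u$ to $p$ passes within distance $2\varepsilon$ of some $z\in Z$. Then $\mathrm{dist}(u,z)\le L$, and

$$\mathrm{dist}(v,p)\le\mathrm{dist}(u,z)+5\varepsilon+\mathrm{dist}(z,p)\le\mathrm{dist}(u,p)+9\varepsilon. \qquad ∎$$

## 3 Approximation Factor of CL for the Radius

### 3.1 The Upper Bound

As in [2], we divide the merges into *rounds*, each of which removes a quarter of the clusters.

**Lemma 8.** *Suppose that the clusters of $\mathcal C_m$ can be split into at most $m/2$ groups such that any two clusters of a group have a union of cost at most $x$. Then each of the next $\lceil m/4\rceil$ merges has cost at most $x$.*

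*Proof.* Before each of these merges, more than $m/2$ clusters of $\mathcal C_m$ are still present. Two of them belong to the same group. ∎

**Theorem 9.** *Let $P$ be a finite subset of a $K_h$-minor-free network. For every $k\le|P|$, both $\mathbf{CL}^{\mathrm{rad}}$ and $\mathbf{CL}^{\mathrm{drad}}$ compute a $k$-clustering of cost $O(h\log h)\cdot R_k$.*

*Proof.* For $k=1$ the cost is at most $2R_1$. Let $k\ge2$ and $\kappa=\lfloor k/2\rfloor$. Cover $X$ by $k$ balls of radius $R_k$. Their intersection graph is connected, so the smaller color class of a spanning tree is a dominating set of size at most $\kappa$. Hence $\kappa$ balls of radius $3R_k$ cover $X$. We scale the network so that $3R_k=1$.

Put $D=ch$. We maintain a number $x\ge L$ that bounds the cost of all clusters created so far, starting with $x=L$. At the beginning of a round with $m$ clusters, we fix an optimal center for each cluster. In both variants, the center of $A$ is also an admissible center for $A\cup B$.

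Suppose first that $m\ge2\kappa h^D$. Apply Theorem 7 to the centers with

$$\delta=h(2\kappa/m)^{1/D}\le1.$$

We obtain at most $m/2$ classes, and two clusters with centers in the same class have a union of cost at most $x+\delta$. By Lemma 8, the round increases $x$ by at most $\delta$. The values of $\delta$ grow by a factor of at least $(4/3)^{1/D}$ from one round to the next and never exceed 1. Their sum is therefore at most

$$\frac1{1-(3/4)^{1/D}}\le4D.$$

Now suppose that $2\kappa<m<2\kappa h^D$. Group the clusters by a covering ball that contains their center. There are at most $\kappa\le m/2$ groups, and the round increases $x$ by at most 2. There are $O(D\log h)$ such rounds.

At the end at most $2\kappa\le k$ clusters remain, and $x\le L+4D+O(D\log h)=O(h\log h)$. ∎

For the vertex set of an unweighted graph and $k<|V|$ we have $\mathrm{opt}_k\ge1/2$, so (1) gives $R_k\le2\,\mathrm{opt}_k$.

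**Corollary 10.** *On the vertex set of a connected unweighted $K_h$-minor-free graph, every level computed by $\mathbf{CL}^{\mathrm{rad}}$ or $\mathbf{CL}^{\mathrm{drad}}$ is an $O(h\log h)$-approximation for all three clustering problems.*

### 3.2 The Dependence on the Excluded Minor

The following instance runs many copies of the same hierarchy side by side, in the spirit of the lower bounds in [2, 10]. Exponentially many copies share a linear number of trees.

**Theorem 11.** *For every integer $w\ge2$ there are a $K_{4w+1}$-minor-free network, an input $P$, and a number $k$ with $R_k\le10$ for which $\mathbf{CL}^{\mathrm{rad}}$ and $\mathbf{CL}^{\mathrm{drad}}$ compute $k$-clusterings of cost at least $w/2$.*

*Proof.* Let $T$ be a complete binary tree of height $w-1$ with edges of length $1/2$. It has $k=2^w-1$ nodes. Take $2w$ copies of $T$, called *lanes*, and let $v_i$ be the copy of node $v$ in lane $i$. A *color* is a $w$-element subset of $\{1,\dots,2w\}$. There are more than $k$ colors. For each node $v$ and color $S$ we add a *gadget*:

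- If $v$ is an inner node, the gadget is a vertex $z(v,S)$ with edges of length 1 to all $v_i$, $i\in S$.
- If $v$ is a leaf, the gadget has vertices $z(v,S)$ and $y(v,S,i)$ for $i\in S$. For each $i\in S$, both $z(v,S)$ and $y(v,S,i)$ are joined to $v_i$ by edges of length 3, and to each other by an edge of length 2.

Let $P$ consist of the vertices of the leaf gadgets. Take as bags the copies of two adjacent nodes of $T$, and attach bags of size at most $2w+2$ for the gadgets. This shows that the treewidth is at most $4w-1$. The balls of radius 10 around the $k$ vertices $v_1$ cover the network.

Let $A(v,S)$ be the set of input points of color $S$ at the leaves below $v$. If $v$ has height $j\ge1$, then the centers $z(v,S)$ and $z(u,S)$, for a leaf $u$ below $v$, show that

$$\mathrm{rad}(A(v,S))\le4+j/2,\qquad \mathrm{drad}(A(v,S))\le6+j. \tag{2}$$

For lower bounds, project the network onto $T$. The length of a path inside the lanes is at least the distance between the projections of its ends. Outside the lanes, a path from a lane to an input point has length at least 3. A path from a lane other than $i$ to $y(u,S,i)$ has length at least 5 outside the lanes. We draw two conclusions.

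First, suppose that a cluster contains two leaf gadgets of the same color whose leaves have their lowest common ancestor at height at least $j+2$. Two of their $y$-vertices with different indices, one from each gadget, have distance at least $10+j$. Moreover, every input point has distance at least $8+j$ from one of the two gadgets. So the cluster satisfies

$$\mathrm{rad}\ge5+j/2,\qquad \mathrm{drad}\ge8+j. \tag{3}$$

Second, suppose that a cluster contains $A(v,S)$ and $A(v',S')$, where $v,v'$ have height $j$ and $S\ne S'$. Let $x$ be any center. Since $|S\cup S'|>w$, there is an $i\in S\cup S'$ such that $x$ lies neither in lane $i$ nor in a gadget whose color contains $i$. Say $i\in S$. Some leaf $u$ below $v$ has distance at least $j/2$ from the projection of $x$, and at least $j$ if $x\in P$. Every path from $x$ to $y(u,S,i)$ first meets a lane other than $i$. Hence (3) holds again.

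Both algorithms first assemble the leaf gadgets, because a merge of cost at most 2 is available while a gadget is split and different gadgets are at distance at least 6. By (2) and (3), they then merge siblings of equal color, one height after the other. When they reach the root, more than $k$ clusters remain. So some cluster of $\mathcal C_k$ contains two entire colors, and (3) applies with $j=w-1$. ∎

## 4 Approximation Factor of CL for the Diameter

### 4.1 Trees

For trees we can compare with the optimum of $P$ itself, using the analysis of the last $k$ merges by Großwendt and Röglin. Scale the optimal diameter to 1, and let $\mathcal A_x$ be the clustering just before the first merge of diameter greater than $x$. Their *clustering intersection graph* has the clusters of $\mathcal A_x$ as vertices. Each optimal cluster contributes the hyperedge of all clusters that meet it.

**Theorem 12 ([12], Section 3.1 and Theorem 17).** *If every connected component of this hypergraph has at most twice as many vertices as hyperedges, then $\mathbf{CL}^{\mathrm{diam}}$ computes a $k$-clustering of diameter at most $9x+8$.*

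The constants do not depend on the dimension, and every finite metric embeds isometrically into some $\ell_\infty^d$. So the theorem applies to networks.

**Theorem 13.** *For every finite subset of a tree network and every $k$, $\mathbf{CL}^{\mathrm{diam}}$ computes an $O(1)$-approximation for the diameter $k$-clustering problem.*

*Proof.* In a tree the midpoint of a diametral pair is an optimal center. Thus $\mathrm{diam}=2\,\mathrm{rad}$, and the algorithm coincides with $\mathbf{CL}^{\mathrm{rad}}$. Suppose that balls of radius $1/2$ around $c_1,\dots,c_k$ cover $P$. We first show that all merges have constant cost until at most $2k$ clusters remain.

The subtree $T$ spanned by the $c_i$ splits at these points and at its branch points into at most $2k$ paths. Let $x\ge3/2$ bound the current radii. A cluster of radius at most $1/2$ lies within distance $x$ of some $c_i$. The center of any other cluster separates the two $c_i$ that cover a diametral pair, so it lies in $T$. It is also within distance $2x$ of them. Hence every cluster lies in a ball of radius $x$ whose center is on one of the paths, within distance $2x$ of an end.

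If $m\ge8k$ clusters remain, cut each of these at most $4k$ end pieces into $\lfloor m/(8k)\rfloor$ equal parts. By Lemma 8, a round multiplies $x$ by at most $1+32k/m$. The product of these factors is at most $e^{16}$. If $2k<m<8k$, group the clusters by a covering ball that they meet. A round then replaces $x$ by at most $2x+1/2$, and there are at most five such rounds. So all these merges have diameter at most an absolute constant $x_0$.

Now consider a component of the clustering intersection graph of $\mathcal A_{x_0}$ with $k'$ hyperedges. Its points are covered by $k'$ balls of radius $1/2$. The merges among them form the beginning of a run on these points alone, and every further merge would have diameter greater than $x_0$. So the component has at most $2k'$ vertices, and Theorem 12 applies. ∎

### 4.2 Planar Networks of Treewidth Two

The radius variants only need to compare centers. The diameter variant is sensitive to the whole shape of a cluster, and a ladder suffices to encode a Lipschitz function in this shape.

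For a real number $x$ and a continuous function $g$ on $[0,1]$, define

$$\|(x,g)\|=|x|+\|g\|_\infty=\max\{\|x+g\|_\infty,\ \|x-g\|_\infty\}.$$

Fix $k\ge2$. Call $(x,g)$ *admissible* if $|x|\le k/2$, $\|g\|_\infty\le1$, and $g$ is piecewise linear and 1-Lipschitz.

**Lemma 14.** *For every finite set $F$ of admissible pairs there is a planar network of treewidth two with $R_k\le15$, together with an input that consists of one group of points for each element of $F$, such that:*

*i) $\mathbf{CL}^{\mathrm{diam}}$ assembles all groups before it makes any other merge;*

*ii) for $F'\subseteq F$ with $|F'|\ge2$, the union of the corresponding groups has diameter $18+\mathrm{diam}(F')$.*

*Proof.* Take two *rails*, each a copy of $[-k/2,k/2]$. A *rung* at $x$ is a path of length 14 between the two copies of $x$, parametrized by $\sigma\in[-7,7]$ from the first rail to the second. Place one rung at the midpoint of each of the $k$ unit segments, and a separate rung at $x$ for each $(x,g)\in F$.

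Let $\Gamma\subseteq[0,1]$ be a finite set containing 0, 1, and all breakpoints of the functions. For each $s\in\Gamma$, attach two pendant edges to the rung of $(x,g)$. One has length $2+g(s)$ and is attached at $\sigma=1+s$. The other has length $2-g(s)$ and is attached at $\sigma=-1-s$. The free ends of these edges form the group of $(x,g)$.

The graph arises from a ladder by adding parallel edges, subdividing, and attaching leaves. So it is planar and has treewidth two. Balls of radius 15 around the $k$ midpoints on one rail cover it.

Consider input points on different rungs at $x$ and $x'$, with pendant edges of lengths $\ell$ and $\ell'$ attached at $\sigma$ and $\sigma'$. A shortest path between them uses only one rail, so their distance is

$$\ell+\ell'+|x-x'|+14-|\sigma+\sigma'|. \tag{4}$$

This is at least 12, whereas each group has diameter at most 10. This proves i).

If $\sigma$ and $\sigma'$ have equal signs, then (4) is at most $18+|x-x'|$. Otherwise it has the form

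$$18+|x-x'|\pm\big(g(s)-g'(s')\big)-|s-s'|.$$

By the Lipschitz condition this is at most $18+|x-x'|+\|g-g'\|_\infty$. Equality holds for a suitable sign and a suitable $s=s'\in\Gamma$. This proves ii). ∎

It remains to find a bad set $F$. We build it from the tent functions of the Faber–Schauder system. The diameter will grow linearly with the number of scales used, while the slopes only perform a random walk.

**Lemma 15.** *There is a complete binary tree of depth $n>\lceil\log_2k\rceil$ whose leaves are distinct admissible pairs and which has the following properties.*

*i) For each depth $q$, the leaves below two sibling nodes of depth $q$ have a smaller diameter than the leaves below any two non-sibling nodes of depth $q$.*

*ii) The leaves below any node of depth $\lceil\log_2k\rceil$ have diameter at least $k/8-1$.*

*Proof.* For a dyadic interval $I\subseteq[0,1]$, let $\Lambda_I$ be the tent that vanishes outside $I$, equals 1 at the midpoint of $I$, and is linear on both halves. The root of the tree is $(0,0)$. The two children of a node are obtained by adding and subtracting a *step*.

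*The steps.* Along every path from the root, the steps come in stages $b=2,\dots,B$. Stage $b$ has *amplitude* $\delta_b=2^{-b}/(8k)$. At its beginning, the current function $g$ is linear on each dyadic interval of length $2^{-b}$, with a slope $j/(2k)$ for an integer $j$ with $|j|\le k$. Call such an interval *active* if $|j|<k$.

The stage has one step for each active interval $I$, from left to right, and this step uses $\Lambda=\Lambda_I$. The last stage ends with one additional step that uses $\Lambda=0$. The last four steps of each stage are $\delta_b(\tfrac12,\tfrac12-2\Lambda)$, and all others are $\delta_b(1,-2\Lambda)$. Thus every step $(x,g)$ has

$$x+g=\delta_b(1-2\Lambda),$$

while $x-g$ equals $2\delta_b\Lambda$ for the last four steps and $\delta_b(1+2\Lambda)$ for the others.

Whichever sign is chosen, a step raises $j$ by one on one half of $I$ and lowers it by one on the other half. So the number of active intervals in stage $b$ is the same on all paths. It equals $2^b\Pr[\tau>b-2]$, where $\tau$ is the time at which a simple random walk from 0 first hits $\pm k$. It is at least 4, since every active interval has an active half.

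Let $\alpha_1\ge\dots\ge\alpha_n$ be the amplitudes along a path, and put $W_q=\sum_{i>q}\alpha_i$. Since $\mathbb E\tau=k^2$, we have $W_0\to k/8$ as $B\to\infty$. Fix $B$ such that $k/16\le W_0\le k/4$. Then $n\ge W_0/\delta_2\ge2k^2$. All nodes satisfy $|x|\le k/4$ and $\|g\|_\infty\le\sum_b4\delta_b\le1/2$, and their functions are $\frac12$-Lipschitz.

*Siblings.* We claim that every leaf is within distance $W_q$ of its ancestor at depth $q$. For the component $x+g$ this follows from $|1-2\Lambda|\le1$.

For $x-g$, consider a stage of amplitude $\delta$ whose last $t\ge1$ steps lie below the ancestor. Its tents have disjoint interiors, so these steps contribute at most $(t-\min\{t,4\}+2)\delta$ at any point. This is at most $t\delta$ if $t\ge2$, and at most $(t-2)\delta$ for a complete stage. If $t=1$ and the stage is not the last, the excess $\delta$ is compensated by the next stage, which is complete and has amplitude $\delta/2$. If $t=1$ in the last stage, the contribution is zero. This proves the claim. Hence the leaves below two siblings of depth $q$ have diameter at most $2W_{q-1}$.

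*Non-siblings.* Suppose that the paths to two nodes of depth $q$ first differ in step $r<q$, and let $I$ be the interval of that step. Let $f$ be the difference of the components $x+g$ of the two nodes. All tents used after step $r$ vanish at the endpoints $s_0,s_2$ and at the midpoint $s_1$ of $I$. Therefore

$$\big|f(s_1)-\tfrac12\big(f(s_0)+f(s_2)\big)\big|=4\alpha_r,$$

and $|f|\ge2\alpha_r$ at one of these three points. Now descend with positive signs from one node and with negative signs from the other, so that $|f|$ increases at this point. We obtain two leaves at distance at least $2\alpha_r+2W_q\ge2W_{q-1}$. In particular, all leaves are distinct.

*Removing ties.* Keep all intervals and multiply step $i$ by $1+\eta^i$ for a small $\eta>0$. The leaves remain admissible. The bound for siblings becomes $2W_{q-1}+O(\eta^q)$, and the bound for non-siblings becomes at least $2W_{q-1}+2\alpha_n\eta^{q-1}$. For sufficiently small $\eta$ this proves i).

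Finally, let $q=\lceil\log_2k\rceil$. From a node of depth $q$, descend once with positive and once with negative signs, and evaluate $x+g$ at 0. The two leaves have distance at least $2W_q\ge k/8-2q\delta_2\ge k/8-1$. This proves ii). ∎

**Theorem 16.** *For every $k\ge2$ there is an input in a planar network of treewidth two with $R_k\le15$ for which $\mathbf{CL}^{\mathrm{diam}}$ computes a $k$-clustering of diameter at least $k/8$.*

*Proof.* Apply Lemma 14 to the leaves from Lemma 15. The algorithm first assembles the groups. Then it merges siblings, one depth after the other. Indeed, while two siblings of depth $q$ are unmerged, every available union other than that of two such siblings contains two non-siblings of depth $q$ and is more expensive.

Since $2^{\lceil\log_2k\rceil}\ge k$, some cluster of $\mathcal C_k$ contains all groups below a node of depth $\lceil\log_2k\rceil$. Its diameter is at least $18+k/8-1$. ∎

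On these inputs the optimal diameter is at most 30, and by Theorem 9 both radius variants achieve diameter $O(1)$.

## 5 Conclusions

Bounded dimension is not needed for complete linkage to have a constant approximation factor. For the two radius variants an excluded minor suffices, with the size of the minor in the role of the dimension. The diameter variant shares this guarantee on trees, but not on planar networks.

Three questions remain. First, there is a gap of $\log h$ between Theorems 9 and 11. Second, Theorem 9 compares with the radius of the whole network. It gives no approximation factor when the input occupies only a small part of the network, a case that we settled for trees alone. Third, our lower bounds use edge lengths and take a subset of the vertices as input. We do not know whether $\mathbf{CL}^{\mathrm{diam}}$ also fails on the full vertex set of an unweighted planar graph.
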